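# ONE LIE RESTORES THE LIST-SIZE PENALTY: LIST TRANSDUCTION AND PAC LEARNING UNDER TARGETED CORRUPTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A class of ℓ-DS dimension $d$ can be learned from $n$ realizable examples, with lists of length ℓ, at error $O(d/n)$ and with no further dependence on ℓ. We show that this guarantee does not survive one example corrupted by an adversary who knows the test point. Our rates are worst case over classes of dimension at most $d$, and the learner's coins are hidden from the adversary. In fixed-design transduction on $m$ points with $b\ge1$ false labels, the optimal randomized risk is

$$\Theta\left(\min\left\{1,\ \sqrt{db/m},\ \ell db/m\right\}\right).$$

A single lie therefore costs a factor of order ℓ once $m\ge\ell^2d$. The hard class is built from matchings between the points and lines of a projective plane.

For $n$ i.i.d. examples of which $b$ may be replaced, the same rate holds when $b\ge\log_2\ell$. One replacement already forces error $\Omega(\sqrt\ell\,d/n)$ for $n\ge\ell^2d$. This is tight up to $\log n$ for $d=1$ and $\ell+1$ labels. Deterministic learners pay for the list size twice. When $b\ge32d\ell^2\ln(2\ell)$, their optimal error is $\Theta(\min\{1,\ell^2db/n\})$, and a Top-ℓ vote attains it.

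## 1 INTRODUCTION

A list learner outputs up to ℓ labels and errs when none of them is correct. A class is learnable in this sense exactly when its ℓ-DS dimension $d$ is finite (Charikar & Pabbaraju, 2023). The polynomial method of Hanneke et al. (2026) led to a one-inclusion list predictor with at most $d$ leave-one-out errors (Pabbaraju, 2026).

Dewasurendra (2026) then proved that the realizable minimax sample complexity is $\Theta((d+\log(1/\delta))/\varepsilon)$, uniformly in ℓ. The revised version of Pabbaraju (2026) obtains this independently, and Li et al. (2026) also prove the $d/\varepsilon$ lower bound. The earlier factor ℓ came from a Top-ℓ vote, and selecting one predictor removes it. Dewasurendra also determines the exact value of the fixed-design game. It is at most $d/m$, and randomization improves it by less than $1/m$.

Voting has one advantage over selection: a few bad examples can spoil only a few voters. This raises the question of whether a learner can be both robust and free of ℓ. For binary classes, robustness to $b$ targeted corruptions changes the error from $d/n$ to $\Theta(db/n)$, even for deterministic learners (Hanneke et al., 2022). One corruption then costs only a constant factor.

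We show that lists behave differently. In the fixed-design game, the first false label raises the worst-case risk from order $d/m$ to order $\ell d/m$, provided $m\ge\ell^2d$. This holds for every learner. With one lie, the best bound that is uniform in ℓ is $\sqrt{d/m}$.

The example is a projective plane with ℓ lines through each point. Each point is blank or is labeled by one of its lines, and no line is used twice. Two points cannot both use their common line, so the dimension is one, although there are about $\ell^2$ points. On clean data the learner can omit any line that is already in use. But each such exclusion rests on a single example. An adversary can forge the same evidence against the true line, which leaves all $\ell+1$ labels plausible.

For i.i.d. samples we use a related class in which every pair of inputs forbids one pair of labels. Only about a $1/\ell^2$ fraction of the sample testifies against any given label. A birthday calculation determines how much of this evidence $b$ corruptions can imitate. Against deterministic learners, a fixed-point argument gains a second factor ℓ.

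Several ingredients come from earlier work. The corruption model is instance-targeted poisoning (Gao et al., 2021; Hanneke et al., 2022), and voting over subsamples is a standard defense (Jia et al., 2021; Levine & Feizi, 2021). Attacks through concentration of measure appear in Mahloujifar et al. (2019) and in the deterministic agnostic lower bound of Hanneke et al. (2022). We use Ramsey's method to simplify a learner, in the manner of Alon et al. (2019). Completing a partial labeling by a default label follows Hanneke et al. (2024).

Two known rates resemble ours but concern agnostic data. Chornomaz et al. (2025) obtain a square-root rate for binary learning under targeted poisoning. Pabbaraju (2026) finds a factor ℓ multiplying the ℓ-Natarajan dimension in list learning without corruption. Our distributions are realizable. We know of no earlier lower bound for targeted corruption that grows with list size.

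**Contributions.** We prove:

- The optimal randomized fixed-design risk, up to universal constants, for every budget $b\ge1$.
- The optimal randomized i.i.d. error for $b\ge\log_2\ell$.
- An i.i.d. penalty of $\ell^{b/(b+1)}$ for every $b\ge1$ and $n\ge\ell^2db$. For fixed $b$, dimension one and $\ell+1$ labels, it is tight up to $\log n$.
- The optimal deterministic i.i.d. error for $b\ge32d\ell^2\ln(2\ell)$.

| Model and learner | Budget | Upper bound | Lower bound |
|---|---|---|---|
| Either model (prior work) | $b=0$ | $d/n$ | $d/n$ |
| Fixed design, randomized | $b\ge1$ | $\ell db/n$ | $\ell db/n$ |
| I.i.d., randomized | $b=1$ | $\ell d/n$ | $\sqrt\ell\,d/n$ |
| I.i.d., randomized | $b\ge\max\{1,\log_2\ell\}$ | $\ell db/n$ | $\ell db/n$ |
| I.i.d., deterministic | $b\ge32d\ell^2\ln(2\ell)$ | $\ell^2db/n$ | $\ell^2db/n$ |

Table 1: Worst-case expected error, up to universal constants, with $n\ge\ell^2d\max\{b,1\}$ visible examples.

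## 2 SETUP AND MAIN RESULTS

All domains and label sets are countable. A nonempty finite set of label vectors is an *ℓ-pseudo-cube* if, for each member and each coordinate, at least ℓ other members differ from it in that coordinate alone. The *ℓ-DS dimension* of a class is the largest number of inputs on which its restriction contains an ℓ-pseudo-cube. Every learner outputs lists of size at most ℓ.

In the *fixed-design game*, the learner knows a finite class $F\subseteq\mathcal Y^m$. Its risk with budget $b$ is

$$\max_{f\in F}\ \frac1m\sum_{i=1}^m\ \sup_g\ \mathbb P[f_i\notin A(i,g)].$$

Here $g$ labels the coordinates other than $i$ and differs from $f$ in at most $b$ of them. The probability is over the learner's coins. The case $b=0$ is the game of Dewasurendra (2026).

In the *i.i.d. game* for a class $\mathcal H$, the risk is

$$\sup_P\ \mathbb E_{S\sim P^n,\,(x,y)\sim P}\ \sup_{S'}\ \mathbb P[y\notin A(S')(x)].$$

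Here $P$ is realizable by $\mathcal H$, and $S'$ is obtained by replacing at most $b$ examples of $S$ with arbitrary ones.

Fix $\ell,d\ge1$. Take the infimum of the risk over learners, and then the supremum over classes of ℓ-DS dimension at most $d$. Write $T(m,b)$ for the resulting randomized fixed-design value. Write $R^{\rm rand}(n,b)$ and $R^{\rm det}(n,b)$ for the two i.i.d. values. Put

$$\varphi(t)=\min\{1,\sqrt t,\ell t\}.$$

**Theorem 1** (Transduction with lies)**.** *For all $m\ge2$ and $b\ge1$,*

$$\tfrac1{64}\,\varphi(db/m)\le T(m,b)\le16\,\varphi(db/m).$$

**Theorem 2** (I.i.d. learning with targeted corruption)**.** *Let $1\le b\le n$ and $t=db/n$.*

1. *$R^{\rm rand}(n,b)\le8\varphi(t)$ and $R^{\rm det}(n,b)\le16\min\{1,\ell^2t\}$.*
2. *If $b\ge\log_2\ell$, then $R^{\rm rand}(n,b)\ge\varphi(t)/96$.*
3. *If $t\le\ell^{-2}$, then $R^{\rm rand}(n,b)\ge\ell^{b/(b+1)}t/24$.*
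4. *If $b\ge32d\ell^2\ln(2\ell)$, then $R^{\rm det}(n,b)\ge\min\{1,\ell^2t\}/32$.*

*Parts 3 and 4 are witnessed by classes with $\ell+1$ labels.*

For a fixed positive corruption rate $b/n$, the conditions in parts 2 and 4 hold for all large $n$.

## 3 VOTING GIVES THE UPPER BOUNDS

We use one result from list learning. A class of ℓ-DS dimension at most $d$ has a deterministic ℓ-list predictor $A_0$, symmetric in its training examples, with at most $d$ leave-one-out errors on every realizable sample (Pabbaraju, 2026; see also Dewasurendra, 2026, Section 3). Let $A_0$ return the empty list on unrealizable samples.

**Proposition 3.** *In either game, suppose that $n$ examples are visible and put $t=db/n$. Randomized learners achieve risks $2\sqrt t$ and $4(\ell+1)t$. A deterministic Top-ℓ vote achieves risk $4(\ell+1)^2t$.*

*Proof.* Run $A_0$ on every subset of $s$ visible examples. Let $w(a)$ be the fraction of the resulting lists at the test input that contain $a$. Then $\sum_aw(a)\le\ell$.

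Let $E$ be the fraction of lists that miss the true label $y$ before corruption. A random $s$-subset together with the test example is exchangeable, so $\mathbb E E\le d/(s+1)$. At most an $sb/n$ fraction of the subsets contain a corrupted example. Hence, for every corruption,

$$1-w(y)\le E+sb/n.\tag{1}$$

For the first bound we may assume $t\le1$. Take $s=\lfloor\sqrt{dn/b}\rfloor$ and output a uniformly random one of the lists. By (1), the risk is at most $d/(s+1)+sb/n\le2\sqrt t$.

For the other bounds put $\gamma=1/(2\ell+2)$ and $s=\lfloor\gamma n/b\rfloor$. Then $sb/n\le\gamma$ and $\mathbb E E\le t/\gamma$. At most ℓ labels have $w(a)>1-2\gamma=\ell/(\ell+1)$, so the Top-ℓ vote contains all of them. By (1), it can miss $y$ only if $E\ge\gamma$. Markov's inequality bounds the probability of this event by $t/\gamma^2$.

Finally, let $u(a)$ be $2w(a)-(1-2\gamma)$ clipped to $[0,1]$. Suppose that $k$ labels have $u(a)>0$. If $k\le\ell$, then $\sum_au(a)\le\ell$. Otherwise,

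$$\sum_au(a)\le2\ell-k\,\frac{\ell}{\ell+1}\le\ell.$$

Thus $u$ is a convex combination of indicator vectors of lists of size at most ℓ. Output a random list with these marginals. By (1), it misses $y$ with probability at most $2E$, so its risk is at most $2t/\gamma$. □

This proves Theorem 2(1). Taking $n=m-1\ge m/2$ gives the upper bound in Theorem 1.

## 4 ONE LIE IN FIXED-DESIGN TRANSDUCTION

We first record two elementary bounds:

$$T(m,b)\ge\tfrac12\min\{1,db/m\},\qquad R^{\rm rand}(n,b)\ge\tfrac18\min\{1,db/n\}.\tag{2}$$

For the first, divide $\min\{m,db\}$ coordinates into at most $d$ groups of size at most $b$. Give each group one uniform label from $[2\ell]$, and fix the other coordinates. The class has dimension at most $d$. The adversary overwrites the visible part of the test coordinate's group. Any list then misses with probability at least $1/2$.

For the second, give $d$ inputs independent uniform labels from $[2\ell]$ and mass $\min\{1/d,b/(2n)\}$ each. Put the remaining mass on an input with a fixed label. Each of the $d$ inputs occurs at most $b$ times with probability at least $1/2$. When it is tested, the adversary overwrites these occurrences, and the same argument applies.

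Our main constructions use *base labels* $\{0,\dots,p\}$ with $p\le\ell$. Call a set of inputs *full* if the class realizes every assignment of base labels to it. To pass to list size ℓ, put $r=\lfloor\ell/p\rfloor$. Since

$$(p+1)r\le\ell+r<(p+1)(r+1),$$

we can divide $\ell+r$ new labels into $p+1$ *cells* of size $r$ or $r+1$, one for each base label. The *lift* of a base class consists of all functions whose cells form a member of that class. For $p=\ell$, lifting changes nothing.

**Lemma 4** (Lifting)**.**

1. *If a base class has no full set of size $d+1$, its lift has ℓ-DS dimension at most $d$.*
2. *Let an observation $O$ and a base label $Y$ satisfy $\mathbb P[O=o,Y=a]\ge\nu(o)$ for all $o$ and $a$. Draw $\widehat Y$ uniformly from the cell of $Y$, using fresh randomness. Every randomized ℓ-list computed from $O$ misses $\widehat Y$ with probability at least $\frac12\sum_o\nu(o)$.*

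*Proof.* At most ℓ labels lie outside any cell, so any $\ell+1$ labels meet every cell. Within an ℓ-pseudo-cube we can therefore move any coordinate into any cell while fixing the others. Doing so one coordinate at a time shows that its inputs form a full set.

For part 2, every new label $y$ has $\mathbb P[O=o,\widehat Y=y]\ge\nu(o)/(2r)$. Every list omits at least $r$ new labels. □

Now let $p-1$ be prime. The projective plane of order $p-1$ has $m_0=p^2-p+1$ points. Each line has $p$ points, each point lies on $p$ lines, and any two points lie on a common line. At each point, identify its lines with the labels $1,\dots,p$. Define

$$F_p=\{f\in\{0,\dots,p\}^{m_0}:\text{no line labels two different points}\}.$$

No pair of points is full, because they cannot both take their common line.

**Proposition 5** (One lie hides the label)**.** *There are a prior on $F_p$ and a randomized adversary, changing at most one visible label, whose output $O$ satisfies*

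$$\sum_o\min_a\mathbb P[O=o,\ f_x=a]\ge\frac1{4p}$$

*for every hidden point $x$.*

*Proof.* Let $Q(f)$ be proportional to $p^{-|\operatorname{supp}f|}$. Erasing a nonzero label at $x$ is at most $p$-to-one and multiplies $Q$ by $p$. Hence $Q[f_x=0]\ge1/2$.

If $f_x=0$, the adversary does nothing. If $f_x$ is a line $L$, it does nothing with probability $1/2$. Otherwise it chooses a uniform point $v$ of $L$. If $f_v=0$, it reports the label $L$ at $v$.

Fix $g\in F_p$ with $g_x=0$, and let $o$ be its restriction to the other points. We bound $\mathbb P[O=o,f_x=a]$ in three cases.

- If $a=0$, the target $g$ contributes $Q(g)$.
- If $a$ is a line unused by $g$, add it at $x$. The resulting target has probability $Q(g)/p$, and it produces $o$ with probability at least $1/2$.
- If $a$ is a line that $g$ uses at $v$, move it from $v$ to $x$. The resulting target has probability $Q(g)$, and it produces $o$ with probability $1/(2p)$.

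Every case contributes at least $Q(g)/(2p)$. Summing over $g$ proves the claim. □

For $p=\ell$, this class has clean risk at most $1/(\ell^2-\ell+1)$. With one lie its risk is at least $1/(4\ell)$.

*Proof of the lower bound in Theorem 1.* Put $t=db/m$ and $z=\min\{\ell,t^{-1/2}\}$, so that $\varphi(t)=\min\{1,tz\}$. If $z<3$, use (2). Otherwise Bertrand's postulate gives $p\in[z/2,z]$ with $p-1$ prime.

Take the product of $d$ copies of $F_p$ on disjoint coordinates, and repeat each coordinate $k=\lceil b/2\rceil$ times. This uses $dkm_0\le dbp^2\le m$ coordinates. Fix the remaining ones at zero. There is no full set of size $d+1$, so the lift has dimension at most $d$.

Draw the $d$ base targets independently from $Q$, and lift each coordinate independently and uniformly. The adversary sets the $k-1$ visible copies of the hidden point to zero. It then tells the lie of Proposition 5 on all $k$ copies of $v$. These are at most $2k-1\le b$ changes. Changed coordinates receive fresh uniform lifts, so the lifted observation can be simulated from the base observation.

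By Lemma 4, each of the $dkm_0$ coordinates is missed with probability at least $1/(8p)$. Since $k\ge b/2$ and $m_0\ge p^2/2$, some target has risk at least

$$\frac{dkm_0}{m}\cdot\frac1{8p}\ge\frac{tp}{32}\ge\frac{tz}{64}.\qquad\square$$

## 5 LOWER BOUNDS FOR I.I.D. SAMPLES

For $\ell=1$, all the lower bounds in Theorem 2 follow from (2). Fix $2\le p\le\ell$.

A *structure* is a linearly ordered set of vertices with a color $c(v,w)\in[p]^2$ on each ordered pair of distinct vertices. We require $c(w,v)$ to be the reversal of $c(v,w)$. Let $V$ be a countable structure containing a copy of every finite structure. Concatenating all finite structures gives one.

Our domain is $(V\times[d])\cup\{\bot\}$. The second coordinate is the *block*, and $\bot$ is the *anchor*. The base class consists of all $h$ with values in $\{0,\dots,p\}$ such that $h(\bot)=0$ and

$$\big(h(v,\beta),h(w,\beta)\big)\ne c(v,w)\qquad\text{for all }v\ne w\text{ and }\beta\in[d].$$

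A full set avoids the anchor and has at most one input in each block. The lift $\mathcal H_p$ therefore has ℓ-DS dimension at most $d$.

Consider a training sample indexed by $1,\dots,n$ and a test input indexed by $0$, whose non-anchor inputs have distinct vertices. Their *pattern* records which indices are anchors, the blocks of the others, the order and colors of their vertices, and the training labels. To *alter* a training index is to change any of the data involving it, including the colors of its pairs.

We work in the following *ideal experiment*. Its parameters are a mass $\kappa\in(0,1]$, an integer $M$, and a distribution $\pi_\xi$ on base labels for each *location* $\xi\in[d]\times[M]$.

1. Independently, each index $j$ is an anchor with probability $1-\kappa$. Anchors carry one fixed label from cell $0$.
2. Every other index receives a uniform location $\xi_j$, whose first coordinate is its block. It also receives a base label $y_j\sim\pi_{\xi_j}$ and a uniform lift of that label. These indices are ordered lexicographically by location, with ties broken by index.
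3. Each pair $j,k$ in the same block independently receives a color $c(j,k)$ uniform in $[p]^2\setminus\{(y_j,y_k)\}$. Pairs in different blocks receive $(1,1)$.

The adversary may alter $b$ training indices. The learner sees only the resulting pattern.

**Lemma 6** (Reduction to patterns)**.** *Fix $M$, $\sigma\in(0,1)$, and a learner $A$ for $\mathcal H_p$. There is a list rule $\bar A$ on patterns, deterministic if $A$ is, with the following property. For all $\kappa$ and $\pi$, the i.i.d. risk of $A$ is at least the risk of $\bar A$ in the ideal experiment minus $\sigma+(n+1)^2/M$.*

The proof is in Appendix A. Our bounds in the ideal experiment do not depend on $M$ or $\sigma$, so they transfer without loss.

Condition on a non-anchor test index. For each training index $j$ in its block with $(y_0,y_j)\in[p]^2$, independently reset $c(0,j)$ to $(y_0,y_j)$ with probability $p^{-2}$. Call the resulting pattern $D^\circ$. Whatever the labels are, the colors between the test index and its block are now independent and uniform on $[p]^2$. Therefore

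$$D^\circ\text{ is independent of }y_0\text{ given }\xi_0.\tag{3}$$

Let $N_a(D^\circ)$ count the training indices $j$ in the test block with $c(0,j)=(a,y_j)$. Exactly $N_{y_0}(D^\circ)$ indices were altered. We have $N_0=0$, and every other $N_a$ is stochastically dominated by a binomial variable with $n$ trials and mean

$$\lambda=\frac{\kappa n}{dp^2}.\tag{4}$$

*Proof of Theorem 2(2) and (3).* Let each $\pi_\xi$ be uniform, so that $D^\circ$ is independent of $y_0$. Take

$$\kappa=\min\{1,\ p^{2-1/(b+1)}t/6\}.$$

Then $\lambda\le bp^{-1/(b+1)}/6$. A union bound gives

$$\mathbb P\Big[\max_aN_a>b\Big]\le p\left(\frac{e\lambda}{b+1}\right)^{b+1}\le\left(\frac e6\right)^{b+1}\le\frac14.$$

The adversary presents $D^\circ$ whenever $N_{y_0}\le b$, and otherwise does nothing. Lemma 4(2) applies with

$$\nu(o)=\frac{\kappa}{p+1}\,\mathbb P[D^\circ=o]\ \mathbf 1\Big[\max_aN_a(o)\le b\Big].$$

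The risk is at least $3\kappa/(8p+8)\ge\kappa/(4p)$. Thus, for every $2\le p\le\ell$,

$$R^{\rm rand}(n,b)\ge\frac1{24}\min\left\{\frac1p,\ p^{b/(b+1)}t\right\}.\tag{5}$$

Taking $p=\ell$ proves part 3. For part 2, put $z=\min\{\ell,t^{-1/2}\}$. If $z<2$, use (2). Otherwise take $p=\lfloor z\rfloor$. Then $pt\le1/p$, and $b\ge\log_2\ell$ gives $p^{1/(b+1)}\le2$. The right side of (5) is at least $pt/48\ge zt/96$. □

With $p=\ell$, this attack makes the learner omit the true label with probability of order $1/\ell$ on non-anchor inputs. Against a deterministic learner and with a larger budget, we can raise this probability to a constant.

*Proof of Theorem 2(4).* Take $p=\ell$ and $\kappa=\min\{1,\ell^2t/16\}$. There are $\ell+1$ labels. Let $\omega(D)$ be the least label that $\bar A$ omits on the pattern $D$.

*Choosing the labels.* The probabilities $\mathbb P[\omega(D^\circ)=a\mid\xi_0=\xi]$ are polynomials in $\pi$. They define a continuous map from a finite product of simplices to itself. By Brouwer's theorem, we can choose $\pi$ so that

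$$\pi_\xi(a)=\mathbb P[\omega(D^\circ)=a\mid\xi_0=\xi]\qquad\text{for all }\xi,a.\tag{6}$$

Call $(\xi,a)$ *likely* if $\pi_\xi(a)\ge1/(4\ell+4)$. The pair $(\xi_0,y_0)$ is likely with probability at least $3/4$.

*Forcing a likely omission.* Fix a likely pair $(\xi,a)$ and condition on $\xi_0=\xi$. Let $\Delta_a$ be the least number of training indices of $D^\circ$ that must be altered to obtain a pattern with $\omega=a$. By (6), $\Delta_a$ is finite and

$$\mathbb P[\Delta_a=0]\ge\frac1{4\ell+4}.$$

Generate $D^\circ$ from independent variables $\zeta_1,\dots,\zeta_n$. Put $\zeta_j=\bot$ if $j$ is an anchor. Otherwise $\zeta_j$ holds the location and label of $j$, together with independent uniform seeds for the pairs $\{k,j\}$ with $k<j$. A seed determines the color of its pair once the blocks and training labels are known. Changing $\zeta_j$ alters only index $j$, so it changes $\Delta_a$ by at most one.

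The Doob martingale of $\Delta_a$ thus has increments bounded by one. Each increment has conditional variance at most $\kappa$, because $\zeta_j$ equals the single value $\bot$ with probability $1-\kappa$. Freedman's inequality (Freedman, 1975) bounds each tail at distance $s$ from the mean by

$$\exp\left(-\frac{s^2}{2\kappa n+2s/3}\right).$$

Take $s=b/4$. Since $\kappa n\le d\ell^2b/16$, this bound is at most

$$\exp\left(-\frac b{8d\ell^2}\right)\le(2\ell)^{-4}<\frac1{4\ell+4}.$$

The lower tail forces $\mathbb E\Delta_a<b/4$. The upper tail then gives $\mathbb P[\Delta_a>b/2]\le1/16$.

*The attack.* By (4), $\lambda\le b/16$. By (3) and Markov's inequality, $\mathbb P[N_{y_0}>b/2]\le1/8$. By (3) again, $\Delta_{y_0}\le b/2$ except with probability $1/4+1/16$. So, given a non-anchor test index, both quantities are at most $b/2$ with probability at least $9/16$.

On this event the adversary passes to $D^\circ$ and then to a pattern on which $y_0$ is omitted. It alters at most $b$ indices in total. The risk is at least $\kappa/2\ge\min\{1,\ell^2t\}/32$. □

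## 6 CONSEQUENCES AND LIMITATIONS

**Sample complexity.** Take $p=\ell\ge2$ and $b=1$ in (5). To reach expected error $\varepsilon<1/(24\ell)$ against one replacement, a learner needs at least $\sqrt\ell\,d/(24\varepsilon)$ examples. No choice of selection or aggregation rule makes the clean $O(d/\varepsilon)$ bound robust.

**Randomization.** Fix $\eta=b/n$ and let $n$ grow. The worst-case error of deterministic learners becomes constant at $\eta$ of order $1/(\ell^2d)$. For randomized learners the threshold has order $1/d$. Below the first threshold, the two optimal errors differ by a factor of order ℓ.

**Small budgets.** The exponent $b/(b+1)$ reflects a real difference between the two games. Independent sampling produces repeated evidence against the same label, and $b+1$ repetitions cannot all be forged.

**Proposition 7.** *For each $b\ge1$ there is a constant $C_b$ with the following property. Every class with $\ell+1$ labels and ℓ-DS dimension at most one has a randomized learner whose i.i.d. risk with budget $b$ is at most $C_b\,\ell^{b/(b+1)}\ln(2n)/n$.*

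Appendix B gives the proof. For these classes and $n\ge\ell^2$, one corruption costs $\sqrt\ell$ in the i.i.d. game, up to the logarithm. When $\ell-1$ is prime, Section 4 shows that it costs order ℓ in the fixed-design game.

**What remains open.** For general classes and $b<\log_2\ell$, we place the randomized i.i.d. penalty only between $\ell^{b/(b+1)}$ and ℓ. We do not determine the deterministic rate for small budgets or in the fixed-design game. Our lower bounds are minimax and need not hold for each class. The fixed-design example is explicit and its adversary changes only labels. The i.i.d. examples use a very large domain, and their adversary also replaces inputs.

## 7 CONCLUSION

On clean data, the worst-case error of list learning depends on ℓ only through the ℓ-DS dimension. A class of dimension one can nevertheless make each excluded label depend on very few examples. One targeted lie exploits this and restores a factor ℓ in fixed-design transduction. With a fixed corruption rate and enough i.i.d. data, deterministic learners pay a factor $\ell^2$ until the error saturates. In that regime, Top-ℓ voting is minimax optimal among deterministic learners up to a constant.

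## REFERENCES

Fred Abramson and Leo Harrington. Models without indiscernibles. *Journal of Symbolic Logic*, 43, 1978.

Noga Alon, Roi Livni, Maryanthe Malliaris, and Shay Moran. Private PAC learning implies finite Littlestone dimension. In *STOC*, 2019.

Moses Charikar and Chirag Pabbaraju. A characterization of list learnability. In *STOC*, 2023.

Bogdan Chornomaz, Yonatan Koren, Shay Moran, and Tom Waknine. Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. In *NeurIPS*, 2025.

Pahan Dewasurendra. Select, do not vote: Optimal list PAC learning and exact transduction. Preprint, 2026.

David Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

Ji Gao, Amin Karbasi, and Mohammad Mahmoody. Learning and certification under instance-targeted poisoning. In *UAI*, 2021.

Steve Hanneke, Amin Karbasi, Mohammad Mahmoody, Idan Mehalel, and Shay Moran. On optimal learning under targeted data poisoning. In *NeurIPS*, 2022.

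Steve Hanneke, Shay Moran, and Tom Waknine. List sample compression and uniform convergence. In *COLT*, 2024.

Steve Hanneke, Qinglin Meng, Shay Moran, and Amirreza Shaeiri. An optimal Sauer lemma over k-ary alphabets. arXiv:2604.12952, 2026.

Jinyuan Jia, Xiaoyu Cao, and Neil Zhenqiang Gong. Intrinsic certified robustness of bagging against data poisoning attacks. In *AAAI*, 2021.

Alexander Levine and Soheil Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. In *ICLR*, 2021.

Xiaoyu Li, Andi Han, Jiaojiao Jiang, and Junbin Gao. Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.

Saeed Mahloujifar, Dimitrios Diochnos, and Mohammad Mahmoody. The curse of concentration in robust learning: Evasion and poisoning attacks from concentration of measure. In *AAAI*, 2019.

Jaroslav Nešetřil and Vojtěch Rödl. Partitions of finite relational and set systems. *Journal of Combinatorial Theory, Series A*, 22, 1977.

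Chirag Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

## A PROOF OF THE REDUCTION TO PATTERNS

Copies of structures preserve order and colors. We use the following theorem of Nešetřil & Rödl (1977) and Abramson & Harrington (1978).

*For finite structures $B,F$ and an integer $k$, there is a finite structure $C$ with this property: whenever the copies of $B$ in $C$ are divided into $k$ classes, some copy of $F$ has all its copies of $B$ in one class.*

**A structure with room for every attack.** Let $F$ contain the following, for each coloring $\Gamma$ of the ordered set of locations: a designated copy of $\Gamma$, and every extension of that copy by at most $n+1$ vertices. There are finitely many such extensions up to isomorphism. Give them disjoint sets of new vertices, extend their orders to one linear order, and color the remaining pairs arbitrarily. Then $F$ is finite and realizes every pattern.

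**Making the learner invariant.** Let $U\subseteq V$ have at most $n+1$ vertices. Consider the samples and test inputs that use each vertex of $U$ exactly once and no other vertex. Each is specified by its anchors, blocks, training labels, and the ranks of its vertices in $U$. For each specification and each label, record the probability that $A$ includes that label, rounded down to a multiple of $\sigma$. Call this table the *profile* of $U$. There are finitely many profiles.

List the structures $B_1,\dots,B_h$ with at most $n+1$ vertices, up to isomorphism. Put $C_0=F$. Obtain $C_i$ from the theorem applied to $B_i$, $C_{i-1}$, and the number of profiles. Start with a copy of $C_h$ in $V$ and descend through copies of $C_{h-1},\dots,C_0$. We obtain a copy of $F$ on which the profile depends only on the isomorphism type.

Within this copy, equal patterns receive inclusion probabilities that differ by at most $\sigma$. Define $\bar A$ on a pattern by running $A$ on one fixed realization of it in the copy. This rule does not depend on $\kappa$ or $\pi$.

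**The distribution.** Independently draw a base label from $\pi_\xi$ for every location $\xi$, and lift it uniformly. Color the pairs of locations by step 3 of the ideal experiment. Let $\Gamma$ be the resulting structure.

Let $v_\xi$ be the vertex representing $\xi=(\beta,i)$ in the designated copy of $\Gamma$. Define $P$ by putting mass $\kappa/(dM)$ on the input $(v_\xi,\beta)$ with its lifted label, and mass $1-\kappa$ on the anchor. Giving base label $0$ to every other input violates no constraint. Hence $P$ is realizable by $\mathcal H_p$.

Except with probability $(n+1)^2/M$, no location is drawn twice among the $n+1$ examples. Outside that event, the real and ideal experiments can be coupled to have the same pattern and test label.

Suppose that the ideal adversary alters at most $b$ indices. The altered non-anchor indices describe an extension of the unaltered vertices. Complete it arbitrarily to an extension of $\Gamma$. This extension is present in $F$, so replacing the same training examples realizes the altered pattern. On that realization, $A$ misses the test label with probability at least that of $\bar A$ minus $\sigma$. Averaging over $P$ proves Lemma 6. □

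## B PROOF OF THE SMALL-BUDGET UPPER BOUND

Write the labels as integers modulo $q=\ell+1$. Put $W=K_b\,q^{b/(b+1)}\ln(2n)$, where $K_b$ is sufficiently large in terms of $b$. We prove a risk bound of $O(W/n)$, so we may assume $W\le n$.

**Witnesses.** The set of all $q^2$ label pairs is an ℓ-pseudo-cube. For each pair of distinct inputs $x,x'$, we can therefore choose a pair of labels $(a(x,x'),a(x',x))$ that no hypothesis takes on $(x,x')$.

The *guess* of an example $(x',y')$ at $x$ is $a(x,x')$ if $x'\ne x$, and $y'+1$ otherwise. The example is a *witness* for $x$ if $x'=x$ or $y'=a(x',x)$. Let $\alpha(x)$ be the probability that an example from $P$ is a witness for $x$. The definitions give two facts about a correctly labeled example $(x',y')$.

1. If it is a witness for $x$, its guess is not the true label of $x$.
2. If its guess is the true label $y$ of $x$, then $(x,y)$ is a witness for $x'$. For a random test example, this has probability at most $\alpha(x')$.

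**The learner.** The learner omits one label. If $b+1$ witnesses for the test input have the same guess, it omits that guess. One of them is uncorrupted, so by fact 1 this rule never errs.

Otherwise, let $D_j$ count the other training examples that are witnesses for $x_j$. The learner omits the guess of example $j$ with probability proportional to

$$w_j=\exp\big(-(D_j-2W)_+/b\big).$$

**Inputs with many witnesses.** Suppose that $\alpha(x)\ge W/n$. We show that the first rule applies under every corruption, except with probability $1/n$.

There is $c_b>0$ such that

$$\mathbb P[\operatorname{Poi}(\lambda)\le b]\le\exp\big(-c_b\min\{\lambda,\lambda^{b+1}\}\big)\qquad\text{for all }\lambda>0.$$

Indeed, the negative logarithm of the left side is positive and continuous. It is asymptotic to $\lambda^{b+1}/(b+1)!$ at zero and to $\lambda$ at infinity.

Put $\Lambda=Cq^{b/(b+1)}$ and $k=\lceil4\Lambda n/W\rceil$. Among $\operatorname{Poi}(k/4)$ examples, the numbers of witnesses with each guess are independent Poisson variables. Their means $\lambda_a$ sum to at least $\Lambda$. Separate the means above and below one and apply convexity to the latter. This gives

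$$\sum_a\min\{\lambda_a,\lambda_a^{b+1}\}\ge\min\left\{\frac\Lambda2,\ \frac{(\Lambda/2)^{b+1}}{q^b}\right\}.$$

For $C$ large in terms of $b$, some guess thus has $b+1$ witnesses with probability at least $3/4$. Also $\operatorname{Poi}(k/4)\le k$ with probability at least $3/4$. So a batch of $k$ examples contains $b+1$ agreeing witnesses with probability at least $1/2$.

The sample contains $\lfloor n/k\rfloor\ge\lfloor W/(8\Lambda)\rfloor$ disjoint batches. For $K_b$ large, a Chernoff bound shows that at least $b+1$ of them succeed, except with probability $1/n$. Every corruption leaves one successful batch untouched.

**Inputs with few witnesses.** Let $U=\{x:\alpha(x)<W/n\}$, and let $\tau$ be its mass. If $\tau\le W/n$, we are done. Otherwise, Chernoff bounds and a union bound show that the clean sample has the following properties, except with probability $O(1/n)$:

- At least $\tau n/2$ training inputs lie in $U$.
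- Each of those inputs has $D_j\le2W$.
- Each training input with $\alpha(x_j)\ge8W/n$ has $D_j\ge3W$.

From now on, $w_j$ denotes the clean weight, and $Z=\sum_jw_j$. Then $Z\ge\tau n/2\ge2b$. Inputs with $\alpha(x_j)\ge8W/n$ have $w_j\le e^{-W/b}\le n^{-2}$.

A corruption changes each uncorrupted example's weight by a factor of at most $e$. Each corrupted example has weight at most one. The new total weight is therefore at least $(Z-b)/e\ge Z/(2e)$. Under every corruption, the second rule errs on $(x,y)$ with probability at most

$$\frac{2e}{Z}\left(b+e\sum_jw_j\,\mathbf 1[\text{clean example }j\text{ guesses }y\text{ at }x]\right).$$

Integrate over test examples with $x\in U$ and apply fact 2. The contribution to the risk is at most

$$\frac{2eb\tau}{Z}+\frac{2e^2}{Z}\sum_jw_j\alpha(x_j)\le\frac{4eb}{n}+2e^2\,\frac{8W+1}{n}.$$

Adding the exceptional events gives risk $O(W/n)$, which proves Proposition 7. □
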